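# Metrics with the Geodesics of Optimal Transport: Hilbert's Fourth Problem in Wasserstein Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Several distances between measures, including MMD-regularized unbalanced optimal transport (MMD-UOT), aim to interpolate like optimal transport while being as easy to estimate as a kernel distance. We determine all distances that interpolate exactly like optimal transport. In dimension $d\ge2$, a continuous pseudo-metric has McCann's displacement interpolations as geodesics if and only if it comes from a rotationally symmetric solution of Hilbert's fourth problem on $\mathbb R^{d+2}$. In particular, it is a function of the 2-Wasserstein distance and of the means and variances of its arguments. No smoothness, convexity or invariance is assumed. It follows that $W_2$ is, up to scale, the only homogeneous metric on centered measures with these geodesics, and that no metric with these geodesics has a sampling rate better than $n^{-1/d}$. We also consider displacement midpoints that are barycenters only up to a constant factor. For $d\ge5$, the best rate among distances that control a strongly convex moment is then $n^{-2/d}$.

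## 1 Introduction

Optimal transport (OT) and the Maximum Mean Discrepancy (MMD) have complementary strengths. OT interpolates between two measures by moving mass (McCann, 1997), so the midpoint of two translated bumps is a single bump. MMD interpolates by mixing, and its midpoint has two bumps. On the other hand, an empirical measure with $n$ samples converges at rate $n^{-1/2}$ in MMD, and only at rate $n^{-1/d}$ in Wasserstein distance (Dudley, 1969; Fournier and Guillin, 2015). Bottou et al. (2017) argued that the difference in geodesics helps explain why OT losses work well despite their poor statistics.

Manupriya, Nath and Jawanpuria (2024) proposed MMD-UOT as a way to obtain both benefits. They showed that its value is dominated by MMD, and exhibited an example in which its barycenter resembles the OT barycenter. Their proposal raises questions that do not depend on any one construction:

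- Which metrics on measures have the OT interpolants as barycenters?
- Can such a metric be estimated faster than the Wasserstein distance?
- How much is gained if the interpolants need only be approximate barycenters?

The first question is the Wasserstein analogue of Hilbert's fourth problem, which asks for the metrics on $\mathbb R^k$ whose geodesics include straight lines. The classical problem has many solutions: every norm is one, and so is the measure of the hyperplanes separating two points, for any reasonable measure on hyperplanes. Measures on the real line inherit this flexibility. For instance, the $W_2$ geodesics there are also $W_1$ geodesics.

We show that the problem becomes rigid in dimension $d\ge2$ (Theorem 4.1). A solution depends on two measures only through their means, their variances and their $W_2$ distance. Conversely, we identify exactly which functions of these quantities occur. The rigidity comes from ties between optimal matchings, which act like elastic collisions and preserve nothing but momentum and energy.

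The classification answers the second question in the negative (Corollary 4.3). For the third, a separate and more elementary argument shows that the exponent of the rate can be doubled, and no more (Theorem 4.6). Table 1 collects the rates.

Our contributions are:

- A complete classification of the continuous pseudo-metrics with Wasserstein geodesics, and a characterization of $W_2$ by its geodesics.
- An explicit $n^{-1/d}$ lower bound for every metric in this class.
- The optimal rate under approximate interpolation, with consequences for MMD-UOT.

All proofs are in Appendix A.

**Table 1.** Best worst-case rate of $\mathbb E\,D(\hat\mu_n,\mu)$ over measures on the unit ball, for $d\ge5$. The second row concerns distances that control a strongly convex moment.

| The displacement midpoint is | Rate | Attained by |
|---|---|---|
| unconstrained | $n^{-1/2}$ | MMD, MMD-UOT |
| a barycenter up to a constant factor | $n^{-2/d}$ | a smooth integral probability metric |
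| a barycenter | $n^{-1/d}$ | $W_2$ |

## 2 Preliminaries

**Notations.** Throughout, $d\ge2$ and $B$ is the closed unit ball of $\mathbb R^d$. Let $\mathcal P$ be the set of probability measures on $\mathbb R^d$ with finite second moment. For $\mu\in\mathcal P$, we write $\bar\mu$ for its mean, $\sigma_\mu^2=\int|x-\bar\mu|^2d\mu$ for its variance, and $\hat\mu_n$ for the empirical measure of $n$ independent samples. A pseudo-metric satisfies the metric axioms, except that it may vanish on distinct points.

**Displacement Interpolation.** Let $W_2^2(\mu,\nu)=\min_\pi\int|x-y|^2d\pi$, where $\pi$ ranges over couplings of $\mu$ and $\nu$. Continuity on $\mathcal P$ always refers to $W_2$. Given a coupling $\pi$, let $\mu_t$ be the law of $(1-t)x+ty$ for $(x,y)\sim\pi$. If $\pi$ is optimal, so is the coupling it induces between $\mu_s$ and $\mu_t$. For $0<s<t<1$ this is the only optimal coupling of that pair (Ambrosio et al., 2008, Lemma 7.2.1 and Theorem 7.2.2).

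**Barycenter.** As in Manupriya et al. (2024), an equal-weight barycenter of $\mu,\nu$ for $D$ is a minimizer of $\rho\mapsto D(\mu,\rho)+D(\rho,\nu)$. For a pseudo-metric, the minimum is $D(\mu,\nu)$.

**Definition 2.1.** A pseudo-metric $D$ on $\mathcal P$ is *compatible* if it is continuous and every pair $\mu,\nu$ has an optimal coupling for which
$$D(\mu,\mu_{1/2})+D(\mu_{1/2},\nu)=D(\mu,\nu).\tag{1}$$

Lemma A.1 shows that every optimal displacement interpolation is then a shortest path for $D$. We do not require it to have constant speed, or to be the only shortest path.

**Planar Representatives.** The maximal covariance $\max_\pi\int\langle x-\bar\mu,y-\bar\nu\rangle d\pi$ lies in $[0,\sigma_\mu\sigma_\nu]$ and is attained exactly at the optimal couplings. Choose $a,b\in\mathbb R^2$ of lengths $\sigma_\mu,\sigma_\nu$ with this inner product. Equivalently,
$$|a|=\sigma_\mu,\qquad |b|=\sigma_\nu,\qquad |a-b|^2=W_2^2(\mu,\nu)-|\bar\mu-\bar\nu|^2.$$
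We call $(a,b)$ *representatives* of $(\mu,\nu)$. They are unique up to $O(2)$. Their angle is denoted $\theta(\mu,\nu)\in[0,\pi/2]$, and is set to $\pi/2$ if a variance vanishes.

**Projective Pseudo-metrics.** A pseudo-metric $L$ on a Euclidean space is *projective* if it is continuous and $L(X,Y)=L(X,P)+L(P,Y)$ whenever $P$ lies on the segment $[X,Y]$. We use the solution of Hilbert's problem in the plane.

**Theorem 2.2 (Ambartzumian, 1976; Alexander, 1978).** *For every projective pseudo-metric $\ell$ on $\mathbb R^2$, there is a unique Borel measure $\eta$ on the set of lines such that $\ell(a,b)=\eta\{\text{lines meeting }[a,b]\}$ for all $a,b$.*

This *Crofton measure* gives no mass to the lines through a given point. Hence, for a non-degenerate triangle $o,a,b$,
$$\eta\{\text{lines meeting both }[o,a]\text{ and }[o,b]\}=\tfrac12\big(\ell(o,a)+\ell(o,b)-\ell(a,b)\big).\tag{2}$$

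**Integral Probability Metric (IPM) and MMD-UOT.** The IPM generated by a function class $\mathcal G$ is $\gamma_{\mathcal G}(\mu,\nu)=\sup_{f\in\mathcal G}|\int f\,d(\mu-\nu)|$. The unit ball of the reproducing kernel Hilbert space (RKHS) of a kernel $k$ generates $\mathrm{MMD}_k$. With Euclidean cost on $B$ and $\lambda>0$, MMD-UOT is
$$\mathcal U(\mu,\nu)=\inf_{\pi\ge0}\int|x-y|\,d\pi+\lambda\,\mathrm{MMD}_k(\pi_1,\mu)+\lambda\,\mathrm{MMD}_k(\pi_2,\nu),$$
where $\pi_1,\pi_2$ are the marginals of $\pi$.

## 3 Related Work

Sinkhorn divergences (Feydy et al., 2019), Gaussian-smoothed distances (Goldfeld and Greenewald, 2020), sliced distances (Nadjahi et al., 2020) and MMD-UOT all modify OT to make it easier to estimate or compute. Each of these works fixes a distance and studies its properties. We fix the interpolation and solve for the distance.

The known rigidity theorems for Wasserstein spaces concern isometries (Kloeckner, 2010; Gehér et al., 2022; Lenze, 2026). An isometry preserves the distance by definition, whereas we prescribe only the unparametrized geodesics. To our knowledge, the metrics with these geodesics have not been classified before.

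The finite-dimensional problem was studied by Hamel (1903), Busemann, Pogorelov, Ambartzumian, Alexander and Szabó; see the survey by Papadopoulos (2014). The closest rigidity result we know is due to Álvarez Paiva and Barbosa Gomes (2018). They show that a $C^2$ Finsler metric with straight geodesics on a compact flat manifold is a flat metric plus a closed form. Our spaces of point clouds are non-compact and singular, our metrics are only continuous, and the rigidity originates at the singular set.

Our proof borrows several ideas.

- Straight-line motion of finitely many particles is piecewise optimal, and collisions can be avoided when $d\ge2$. Cavagnari et al. (2023) used these facts to study geodesically convex functionals.
- Lemma A.3 uses a weak form of Hamel's equations. Solving them by an integral transform in the velocity is the classical route to Crofton formulas (see Álvarez Paiva and Fernandes, 1998).
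- The last step of Lemma A.4 is the algebraic counterpart of the ergodicity of Kac's collision model (see Carlen et al., 2008).

Finally, the metric in Theorem 4.6(ii) is a variant of Zolotarev's second-order metric. The comparison with $W_2^2$ that we need is a version of an inequality of Rio, extended to all dimensions by Bołbotowski and Bouchitté (2025).

## 4 Metrics with Wasserstein Geodesics

Our main result is the following.

**Theorem 4.1 (Classification).** *A function $D$ on $\mathcal P\times\mathcal P$ is a compatible pseudo-metric if and only if there is a projective pseudo-metric $\Lambda$ on $\mathbb R^d\times\mathbb R^2$, invariant under $O(2)$ acting on the second factor, such that*
$$D(\mu,\nu)=\Lambda\big((\bar\mu,a),(\bar\nu,b)\big)\tag{3}$$
*whenever $(a,b)$ represents $(\mu,\nu)$. The pseudo-metric $\Lambda$ is unique, and $D$ is a metric if and only if $\Lambda$ is.*

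The proof occupies Appendices A.1–A.5. If $\mathbb R^2$ is identified with a plane in $\mathbb R^d$, the theorem gives
$$D(\mu,\nu)=D\left(\tfrac12\delta_{\bar\mu+a}+\tfrac12\delta_{\bar\mu-a},\ \tfrac12\delta_{\bar\nu+b}+\tfrac12\delta_{\bar\nu-b}\right).$$
Thus a compatible metric is determined by its values on two-point measures.

The Euclidean choice of $\Lambda$ gives $W_2$, but it is not the only solution. If $\Lambda((m,a),(m',b))$ is the angle between $(1,m,a)$ and $(1,m',b)$, we obtain the compatible metric
$$\arccos\frac{1+\max_\pi\int\langle x,y\rangle d\pi}{\sqrt{(1+\int|x|^2d\mu)(1+\int|y|^2d\nu)}}.$$
On centered measures, all solutions are given by one function of one variable.

**Corollary 4.2 (Characterization of $W_2$).** *Let $D$ be compatible, and write $u_\varphi=(\cos\varphi,\sin\varphi)$. There is a nondecreasing $F:\mathbb R\to[0,\infty)$, vanishing on $(-\infty,0]$, such that for all centered $\mu,\nu$ with representatives $(a,b)$,*
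$$D(\mu,\nu)=\int_0^{2\pi}\big|F(a\cdot u_\varphi)-F(b\cdot u_\varphi)\big|\,d\varphi.\tag{4}$$

*(i) If dilating two centered measures by $t>0$ always multiplies their distance by $t$, then $D$ is a constant multiple of $W_2$ on centered measures.*

*(ii) If $D$ is a metric, then on centered measures of unit variance it is a strictly increasing function of $W_2$.*

The proof is in Appendix A.6. By (ii), the means, the variances and one evaluation of $D$ on standardized measures determine $W_2$. The statistical consequence is as follows.

**Corollary 4.3 (Sample Complexity).** *Let $D$ be compatible, let $\sigma_\mu>0$, and let $\omega$ be the supremum of $D(\mu,\mu')$ over measures $\mu'$ with the same mean and variance as $\mu$. Then*
$$D(\mu,\nu)\ge\frac{\omega}{5}\,\theta(\mu,\nu)\qquad\text{for all }\nu\in\mathcal P.\tag{5}$$
*If $\mu$ is uniform on $B$, every $\nu$ with at most $n$ atoms satisfies*
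$$D(\mu,\nu)\ge\frac{\omega}{8}\,(2n)^{-1/d}.\tag{6}$$
*For this $\mu$, every estimator of $D(\mu,\nu)$ from $n$ samples of $\nu$ has expected error at least $\frac{\omega}{64}(2n^2)^{-1/d}$ for some $\nu$ supported in $B$.*

So either $D$ cannot distinguish $\mu$ from any measure with the same mean and variance, or it suffers from the curse of dimensionality. For a metric, the second alternative always holds.

**Corollary 4.4 (IPMs).** *No IPM that separates measures is compatible.*

Both corollaries are proved in Appendix A.7.

**Remark 4.5.** The assumption $d\ge2$ is necessary, since $W_1$ on the line is compatible but is not of the form (3). The theorem also applies to barycenters defined with $D^2$, provided $D$ is a length metric. In that case a minimizer of $D^2(\mu,\cdot)+D^2(\cdot,\nu)$ has value $D^2(\mu,\nu)/2$, which forces (1).

### 4.1 Approximate Barycenters

We now relax (1) by a constant factor. The lower bound below allows any coupling and does not use the triangle inequality.

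**Theorem 4.6 (Approximate Interpolation).** *Consider probability measures on $B$.*

*(i) Suppose $D(\mu,\nu)\ge|\int f\,d(\mu-\nu)|$ for all $\mu,\nu$, where $f$ is a fixed $\alpha$-strongly convex function on $B$. Suppose also that every pair has a coupling for which*
$$D(\mu,\mu_{1/2})+D(\mu_{1/2},\nu)\le K\,D(\mu,\nu).\tag{7}$$
*Then $D\ge\frac{\alpha}{4K}W_2^2$. In particular, $D(\mu,\nu)\ge\frac{\alpha}{8K}(2n)^{-2/d}$ if $\mu$ is uniform and $\nu$ has at most $n$ atoms.*

*(ii) Let $\mathcal G=\{f\in C^1(B):|\nabla f|\le1,\ \mathrm{Lip}(\nabla f)\le\frac12\}$. The metric $\gamma_{\mathcal G}$ satisfies $\gamma_{\mathcal G}(\delta_x,\delta_y)=|x-y|$, and along every optimal coupling,*
$$\gamma_{\mathcal G}(\mu_s,\mu_t)\le3|t-s|\,\gamma_{\mathcal G}(\mu,\nu).$$
*It meets the hypotheses of (i) with $\alpha=\frac12$ and $K=3$. For $d\ge5$, it satisfies $\sup_\mu\mathbb E\,\gamma_{\mathcal G}(\hat\mu_n,\mu)\le C_d\,n^{-2/d}$.*

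The class $\mathcal G$ intersects the Lipschitz ball with a smoothness ball, in the spirit of Manupriya et al. (2024). Theorem 4.6 shows that two derivatives already give the best rate consistent with (7). A Gaussian kernel imposes too much smoothness.

**Corollary 4.7 (MMD-UOT).** *Let $d\ge5$, let $k$ be a Gaussian kernel, and let $\mu$ be uniform on $B$. There is $c=c(d,k,\lambda)>0$ such that, for every $n$, some $\nu$ with at most $n$ atoms satisfies*
$$\mathcal U(\mu,\mu_{1/2})+\mathcal U(\mu_{1/2},\nu)\ge c\,n^{1/2-2/d}\,\mathcal U(\mu,\nu)$$
*for every coupling of $\mu$ and $\nu$.*

Hence displacement midpoints are not MMD-UOT barycenters, even up to a constant factor. Appendix A.8 contains both proofs.

## 5 Conclusion

In dimension at least two, the geodesics of optimal transport determine its metric up to a finite-dimensional choice of geometry, and no such choice improves the sampling rate. Among distances that control a strongly convex moment, approximate interpolation improves the rate from $n^{-1/d}$ to $n^{-2/d}$ and no further. Our classification is for the quadratic cost on all of $\mathbb R^d$. We leave open the analogous problem for other costs and for bounded domains, and the best rate in (7) when $K$ is close to 1.

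## A Proofs

The proof of Theorem 4.1 lifts $D$ to a projective pseudo-metric on labelled particles (A.1). Ties between matchings give a rotational symmetry near each collision (A.2). Unique continuation makes these symmetries global (A.3), and together they generate a full orthogonal group (A.4).

### A.1 Lifting to Labelled Particles

Let $D$ be compatible. Fix $N\ge2$ and let $E=(\mathbb R^d)^N$, with its Euclidean structure. For $X=(x_1,\dots,x_N)$, put $\mu_X=\frac1N\sum_i\delta_{x_i}$. Permutations $\tau$ act orthogonally on $E$.

Call $(X,Y)$ *aligned* if $|X-Y|\le|X-\tau Y|$ for all $\tau$. By Birkhoff's theorem on doubly stochastic matrices, this means that matching each $x_i$ to $y_i$ is an optimal coupling. Call $X$ a *collision* if two of its entries coincide.

Let $L(X,Y)=L_N(X,Y)$ be the $D$-length of the curve $t\mapsto\mu_{(1-t)X+tY}$. That is, it is the supremum over partitions of $[0,1]$ of the sum of consecutive distances.

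**Lemma A.1.** *Along every optimal coupling, $D(\mu,\nu)=D(\mu,\mu_t)+D(\mu_t,\nu)$ for all $t\in[0,1]$. Moreover, $L$ is a projective pseudo-metric on $E$, and $L(X,Y)=D(\mu_X,\mu_Y)$ for aligned pairs.*

*Proof.* **Additivity.** By uniqueness of the optimal coupling, (1) holds for $\mu_s,\mu_{(s+t)/2},\mu_t$ when $0<s<t<1$. By continuity it also holds when $s=0$ or $t=1$. Iterating shows that the distances along each uniform dyadic partition sum to $D(\mu,\nu)$. The triangle inequality gives the first claim for dyadic $t$, and continuity gives it for all $t$.

Hence $L(X,Y)=D(\mu_X,\mu_Y)$ for aligned pairs. Being a length, $L$ is symmetric and additive along segments.

**Finiteness and continuity.** The pair $(X,Y)$ is aligned exactly when $\beta_\tau(X,Y):=\langle X,Y-\tau Y\rangle\ge0$ for all $\tau$. Let $P_\tau$ project onto the orthogonal complement of the fixed space of $\tau$. The form $\beta_\tau$ depends only on $P_\tau X$ and $P_\tau Y$. Also, $\beta_\tau(X,X)=\frac12|X-\tau X|^2$ is positive when $P_\tau X\ne0$. By compactness of the sphere, $\beta_\tau(X,Y)\ge0$ whenever the angle between $P_\tau X$ and $P_\tau Y$ is below some positive threshold.

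Cut the range of each $P_\tau$, using finitely many hyperplanes through the origin, into cones narrower than this threshold. Pulling back gives a finite hyperplane arrangement in $E$ such that any two points of one closed chamber are aligned. Every segment therefore splits into a bounded number of aligned pieces, and $L$ is the sum of $D$ over these pieces. In particular, $L$ is finite.

Suppose $(X^k,Y^k)\to(X,Y)$. Every subsequence has a further subsequence along which the list of chambers is constant and the break points converge. Continuity of $D$ then gives $L(X^k,Y^k)\to L(X,Y)$.

**Triangle inequality.** First suppose that the closed triangle $X,P,Y$ contains no collision. Near a non-collision point, all pairs are aligned. By compactness, there is $\varepsilon>0$ such that $L$ satisfies the triangle inequality on triples in the triangle of diameter at most $2\varepsilon$.

Subdivide the path $X\to P\to Y$ into edges of length at most $\varepsilon$. Replace an interior vertex by the midpoint of its two neighbours. The polygon stays in the triangle, its edges still have length at most $\varepsilon$, and its $L$-length does not increase. Repeating this cyclically is the Gauss–Seidel iteration for the sum of squared edge lengths, so it converges to the uniform subdivision of $[X,Y]$. By continuity,
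$$L(X,Y)\le L(X,P)+L(P,Y).$$
Shrinking a triangle towards its centroid extends this inequality to triangles with no collision in their interior.

Collisions form finitely many subspaces of codimension $d\ge2$, so a generic triangle contains only finitely many of them. Cut it along the rays from $X$ through these points. This gives points $P=P_0,\dots,P_j=Y$, in order on $[P,Y]$, such that
$$L(X,P_{i+1})\le L(X,P_i)+L(P_i,P_{i+1}).$$
Summing proves the inequality for generic triangles, and continuity proves it for all. ∎

### A.2 Symmetry Near a Collision

Let $U=\{X\in E:x_1=x_2\}$. For $r\in\mathbb R^d$, write $[r]=(r,-r,0,\dots,0)$. Every $X$ has an orthogonal decomposition $X=w+[r]$ with $w\in U$, and we write $r=r(X)$. For $R\in O(d)$, define
$$\hat R(w+[r])=w+[Rr].$$
The transposition $J$ of the first two particles corresponds to $R=-I$.

For $w\in U$, let $\mathrm{sep}(w)=\min_{2\le i<j\le N}|w_i-w_j|$, with value $\infty$ if $N=2$. Suppose $X$ and $Y$ are at distance less than $\mathrm{sep}(w)/4$ from $w$. Then $|X-Y|$ and $|X-JY|$ are smaller than $\mathrm{sep}(w)/2$. Every permutation $\tau$ other than the identity and $J$ satisfies $|w-\tau w|\ge\mathrm{sep}(w)$, and hence $|X-\tau Y|>\mathrm{sep}(w)/2$.

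If also $r(X)\perp r(Y)$, then $|X-Y|=|X-JY|$. Both pairs are then aligned, and $\mu_{JY}=\mu_Y$, so
$$L(X,Y)=L(X,JY).\tag{8}$$

**Lemma A.2.** *Let $w\in U$, let $\Pi\subset\mathbb R^d$ be a two-dimensional subspace, and let $A:\Pi\to U$ be linear. Put $\iota(r)=w+Ar+[r]$. Suppose $\rho>0$ and $|\iota(r)-w|<\mathrm{sep}(w)/4$ whenever $|r|\le2\rho$. Then*
$$L(\hat R\iota(a),\hat R\iota(b))=L(\iota(a),\iota(b))$$
*for all $R\in O(\Pi)$ and all $a,b\in\Pi$ with $|a|,|b|\le\rho$. Here $R$ acts as the identity on $\Pi^\perp$.*

*Proof.* The function $\ell_R(a,b)=L(\hat R\iota(a),\hat R\iota(b))$ is a projective pseudo-metric on $\Pi$. Let $\eta_R$ be its Crofton measure.

Take an orthonormal basis $u_1,u_2$ of $\Pi$, and let $T$ be the reflection of $\Pi$ that fixes $u_1$. Let $a\in\mathbb Ru_1$ and $b\in\mathbb Ru_2$ have norms at most $2\rho$. Then $\hat T\iota(a)=\iota(a)$ and $\hat T\iota(b)=J\iota(b)$. Since $J$ commutes with $\hat R$ and $Ra\perp Rb$, equation (8) gives
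$$\ell_{RT}(a,b)=\ell_R(a,b).$$
This includes the cases $a=0$ and $b=0$.

By (2), the measures $\eta_{RT}$ and $\eta_R$ give equal mass to the lines meeting both $[0,a]$ and $[0,b]$. If lines are parametrized by their two intercepts, these sets are rectangles with a corner at the origin. Such rectangles determine a finite measure on each quadrant, and lines through the origin have no mass. Therefore $\eta_{RT}=\eta_R$ on the lines that meet both axes within distance $2\rho$ of the origin.

Fix a direction $u$. Let $\mathcal L$ be the set of lines within distance $\rho$ of the origin whose normal is within $5^\circ$ of $u$. Suppose the angle between $u_1$ and $u$ lies in $(40^\circ,50^\circ)$. Since $\cos55^\circ>\frac12$, every line of $\mathcal L$ has both intercepts smaller than $2\rho$. So $\eta_{RT}=\eta_R$ on $\mathcal L$, for every $R$ and every $T$ in an open arc of reflections.

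Such an arc generates $O(\Pi)$, so $\eta_R=\eta_I$ on $\mathcal L$. Finitely many sets $\mathcal L$ cover the lines meeting the disc of radius $\rho$. Hence $\ell_R=\ell_I$ on this disc. ∎

### A.3 Unique Continuation

In this subsection, $E$ and $U$ are arbitrary.

**Lemma A.3.** *Let $E=U\oplus Z$ be an orthogonal decomposition of a Euclidean space. Let $S\subset U$ be a finite, possibly empty, union of subspaces of codimension at least two in $U$. Let $\Delta$ be a difference of two projective pseudo-metrics on $E$. Suppose every point of $U\setminus S$ has a neighbourhood $\mathcal N\subset E$ such that*
$$\Delta(q,X)=0\qquad\text{for all }q\in\mathcal N\cap U,\ X\in\mathcal N.\tag{9}$$
*Then $\Delta(X,Y)$ depends only on the $Z$-components of $X$ and $Y$.*

*Proof.* **Step 1: weak Hamel equations.** For a projective pseudo-metric $L$ and $e\in E$, define
$$G(X,V)=L(X,X+V),\qquad p_e=(\partial_e^X-\partial_e^V)G.$$
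These are directional derivatives in the sense of distributions on $E\times E$. Thus $p_e$ is the derivative of $L$ in its first argument, and it is the distributional limit, as $s\to0$, of
$$Q_s(X,V)=\frac{L(X+se,X+V)-L(X,X+V)}{s}.$$

Let $0<t<1$. The point $X+tV$ lies on $[X,X+V]$, and $X$ lies on $[X-V,X+V]$. Additivity and the triangle inequality therefore give
$$sQ_s(X,V)\le sQ_s(X,tV),\qquad sQ_s(X,V)+sQ_s(X,-V)\ge0.$$
Divide by $s$ and let $s\to0$ from each side. This yields
$$p_e(X,tV)=p_e(X,V)\quad(t>0),\qquad p_e(X,-V)=-p_e(X,V).\tag{10}$$

Since derivatives commute,
$$\partial_a^Xp_b-\partial_b^Xp_a=\partial_a^Vp_b-\partial_b^Vp_a.$$
The left side is odd in $V$ and the right side is even, so both vanish. Consequently $\partial_a^X\partial_b^Vp_e=\partial_e^V\partial_a^Xp_b$ is symmetric in $a,b$. We record
$$\partial_a^Vp_b=\partial_b^Vp_a,\qquad \partial_a^X\partial_b^Vp_e=\partial_b^X\partial_a^Vp_e.\tag{11}$$
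By linearity, (10) and (11) also hold for differences of projective pseudo-metrics.

**Step 2: smoothing along $U$.** Replace each of the two pseudo-metrics $L$ by
$$\int_UL(X+w,Y+w)\,\chi(w)\,dw,$$
where $\chi$ is a smooth probability density supported in the unit ball of $U$. The result is again projective. It suffices to prove the conclusion after this replacement, since we may then let $\chi$ tend to a point mass. By compactness, (9) now holds near every $w\in U$ with $\mathrm{dist}(w,S)>1$.

Fix $e\in U$. On each line parallel to $e$, the original $L$ is the increment of a continuous monotone function. Moving the increment onto $\chi$ shows that the smoothed pseudo-metric satisfies $L(X,X+se)\le C|s|$ for small $s$, locally uniformly in $X$. By the triangle inequality, $|Q_s(X,V)|\le C$ for all $V$.

The derivative $\partial_e^XG$ is now a continuous function. Hence, for each fixed $X$, the quotient $Q_s(X,\cdot)$ converges as a distribution to
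$$p_e(X,\cdot)=\partial_e^XG(X,\cdot)-\partial_e^VG(X,\cdot).$$
This is a bounded function of $V$, and it depends weak-$*$ continuously on $X$.

From now on, $p_e$ refers to $\Delta$. Let $w\in U$ with $\mathrm{dist}(w,S)>1$. By (9), $p_e(w,\cdot)$ vanishes near $V=0$. By continuity in $X$, (10) holds for each fixed $X$. Therefore
$$p_e(w,\cdot)=0.\tag{12}$$

**Step 3: propagation along hyperplanes.** Let $\hat p_e(X,\xi)$ be the Fourier transform of $p_e$ in $V$. It is a continuous function of $X$ with values in tempered distributions. By (11),
$$(\xi_b\partial_a^X-\xi_a\partial_b^X)\,\hat p_e=0,\qquad\text{where }\xi_a=\xi\cdot a.$$

Choose orthonormal coordinates whose first axis lies in $U$, and work on the open set $\xi_1\ne0$. Replace the coordinate $X_1$ by $\xi\cdot X/\xi_1$. In the new coordinates, the equations say that $\hat p_e$ does not depend on $X_2,X_3,\dots$. Hence, for some distribution $h$ on $\mathbb R\times\{\xi_1\neq0\}$,
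$$\hat p_e(X,\xi)=h(\xi\cdot X/\xi_1,\ \xi).$$

Write $X=w+z$ with $w\in U$ and $z\in Z$. Both sides are continuous in $z$ as distributions in $(w,\xi)$, so they agree at $z=0$. By (12), the pullback of $h$ under
$$(w,\xi)\mapsto(\xi\cdot w/\xi_1,\ \xi)$$
vanishes on the open set where $\mathrm{dist}(w,S)>1$.

This map is a submersion, and its restriction to that open set is onto. Indeed, the direction space of an affine hyperplane of $U$ cannot be covered by finitely many subspaces of codimension at least two in $U$. So every such hyperplane contains points at distance more than 1 from $S$. Pullback under a surjective submersion is injective, and thus $h=0$.

The first axis was an arbitrary direction in $U$. Therefore $\hat p_e(X,\cdot)$ is supported in $Z$ for every $e\in U$.

**Step 4: conclusion.** Smooth once more, now over translations in all of $E$. This preserves the support property. By the argument of Step 2, it also makes $p_a(X,\cdot)$ bounded for every $a\in E$. The first identity in (11) gives $\xi_e\hat p_a=\xi_a\hat p_e$. Taking $e\in U$ shows that every $\hat p_a(X,\cdot)$ is supported in $Z$.

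A bounded function with Fourier support in $Z$ is invariant under translations by $U$. To see this, integrate it against a test function on $Z$. The result is a bounded function on $U$ with Fourier support in $\{0\}$, which is constant.

So for $e\in U$ and every $a\in E$,
$$\partial_a^Vp_e=\partial_e^Vp_a=0.$$
Thus $p_e$ is constant in $V$. It is also odd in $V$, so it vanishes. The smoothed $\Delta$ is therefore invariant under translating its first argument along $U$, and by symmetry its second. Letting both smoothing densities tend to point masses finishes the proof. ∎

### A.4 Global Symmetry

We return to the notation of A.1 and A.2. Let $E_0=\{X\in E:\sum_ix_i=0\}$. For a subspace $M\subset E$, we let $O(M)$ act as the identity on $M^\perp$.

**Lemma A.4.** *$L(gX,gY)=L(X,Y)$ for all $g\in O(E_0)$ and all $X,Y\in E$.*

*Proof.* **Step 1: dependence on one pair.** For $R\in O(d)$, put
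$$\Delta_R(X,Y)=L(X,Y)-L(\hat RX,\hat RY).$$
The set $S=\{w\in U:\mathrm{sep}(w)=0\}$ is a finite union of subspaces of codimension $d\ge2$ in $U$.

Let $q\in U\setminus S$, and let $X=q+v+[b]$ with $v\in U$ and $|X-q|<\mathrm{sep}(q)/8$. We claim that $\Delta_R(q,X)=0$. This is clear if $b=0$. Otherwise, choose a plane $\Pi$ containing $b$ and $Rb$, and set
$$Ar=\frac{r\cdot b}{|b|^2}\,v,\qquad \rho=|b|,\qquad w=q.$$
Then $\iota(0)=q$ and $\iota(b)=X$, and $|\iota(r)-q|\le2|X-q|$ for $|r|\le2\rho$. Lemma A.2, applied to an element of $O(\Pi)$ that sends $b$ to $Rb$, proves the claim.

By Lemma A.3, there is a function $\delta_R$ such that
$$\Delta_R(X,Y)=\delta_R(r(X),r(Y)).$$
Restricting to $U^\perp$ shows that $\delta_R$ is a difference of projective pseudo-metrics on $\mathbb R^d$.

**Step 2: invariance for one pair.** Let $R$ be the reflection across a hyperplane $u^\perp$. Take $t\in\mathbb R$ and $r\in\mathbb R^d$. Any plane containing $u$ and $r$ is preserved by $R$. By Step 1,
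$$\delta_R(tu,r)=\Delta_R(w+[tu],w+[r])\qquad\text{for every }w\in U.$$
Choose $w$ with $\mathrm{sep}(w)$ large. Lemma A.2 with $A=0$ then gives $\delta_R(tu,r)=0$.

Now apply Lemma A.3 to $\delta_R$ on $\mathbb R^d=\mathbb Ru\oplus u^\perp$, with $S$ empty. It shows that $\delta_R$ depends only on the components in $u^\perp$. Since $R$ fixes $u^\perp$, we get $\delta_R=0$.

Reflections generate $O(d)$, and the argument applies to any pair of particles. Hence the group $\Gamma$ of orthogonal maps preserving $L$ contains $O(M_{ij})$ for all $i\ne j$, where
$$M_{ij}=(\mathbf e_i-\mathbf e_j)\otimes\mathbb R^d$$
and $\mathbf e_1,\dots,\mathbf e_N$ is the standard basis of $\mathbb R^N$.

**Step 3: generation.** Suppose $\Gamma\supset O(M)$ with $\dim M\ge2$. Suppose $\Gamma$ also contains the reflection $T_a$ across $a^\perp$, where $a\notin M$ and $a\notin M^\perp$. We claim that $\Gamma\supset O(M')$ for $M'=M+\mathbb Ra$.

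Let $u$ be a unit normal to $M$ in $M'$, and put $u'=T_au$. The conditions on $a$ give $u'\ne\pm u$. The group $\Gamma$ contains the stabilizers of both $u$ and $u'$ in $O(M')$.

The orbit of $u$ under the stabilizer of $u'$ is a sphere through $u$ of positive dimension and positive radius. It therefore contains points at every small distance from $u$. Applying the stabilizer of $u$ to these points fills a cap around $u$ in the unit sphere of $M'$.

So the orbit of $u$ under $\Gamma\cap O(M')$ contains a cap of fixed radius around each of its points, and must be the whole sphere. A transitive subgroup of $O(M')$ that contains a point stabilizer is all of $O(M')$. This proves the claim.

Start with $M=M_{12}$. For $i=2,\dots,N-1$, adjoin one at a time the vectors $(\mathbf e_i-\mathbf e_{i+1})\otimes v$, with $v$ running over a basis of $\mathbb R^d$. Each lies outside the current subspace and is not orthogonal to $(\mathbf e_{i-1}-\mathbf e_i)\otimes v$. The claim applies at every step, and the final subspace is $E_0$. ∎

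### A.5 Proof of Theorem 4.1

We first record a monotonicity property.

**Lemma A.5.** *Let $\Lambda$ be an $O(2)$-invariant projective pseudo-metric on $\mathbb R^d\times\mathbb R^2$. If $|b|=|b'|$ and $a\cdot b\ge a\cdot b'$, then*
$$\Lambda((m,a),(m',b))\le\Lambda((m,a),(m',b')).$$

*Proof.* Assume $b\ne b'$. The functional $z\mapsto z\cdot(b-b')$ is non-negative at $a$ and negative at $b'$. So the segment from $(m,a)$ to $(m',b')$ contains a point $P$ fixed by the reflection that exchanges $b$ and $b'$. By additivity and invariance,
$$\Lambda((m,a),(m',b'))=\Lambda((m,a),P)+\Lambda(P,(m',b)).$$
The triangle inequality concludes the proof. ∎

**Necessity.** Let $D$ be compatible. Identify $\mathbb R^2$ with a plane in $\mathbb R^d$ and define
$$\Lambda((m,a),(m',b))=L_2\big((m+a,m-a),(m'+b,m'-b)\big).$$
By Lemmas A.1 and A.4, $\Lambda$ is projective and $O(2)$-invariant.

Lemma A.4 says that $L_N(X,Y)$ depends only on the means of $X,Y$ and on the Gram matrix of their projections to $E_0$. Moreover, repeating every particle equally often does not change $L$, because it does not change the curve of measures.

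Let $(X,Y)$ be an aligned pair with $N$ particles, and let $(a,b)$ represent $(\mu_X,\mu_Y)$. Repeat $X$ and $Y$ twice. Repeat the two-point configurations $\bar\mu_X\pm a$ and $\bar\mu_Y\pm b$ exactly $N$ times. The two resulting pairs in $(\mathbb R^d)^{2N}$ have the same means and the same centered Gram matrix. Therefore
$$D(\mu_X,\mu_Y)=L_N(X,Y)=\Lambda((\bar\mu_X,a),(\bar\mu_Y,b)).$$
Such pairs of measures are dense in $\mathcal P\times\mathcal P$, and both sides of (3) are continuous. So (3) holds everywhere.

**Sufficiency.** Define $D$ by (3). It is well defined, continuous, symmetric, and zero on the diagonal.

Along an optimal coupling, the mean of $\mu_t$ is affine in $t$. The induced coupling of $\mu_s$ and $\mu_t$ is optimal, and covariance is bilinear. So this pair is represented by $(a_s,a_t)$, where $a_t=(1-t)a+tb$. Additivity of $\Lambda$ gives (1).

For the triangle inequality, let $\mu,\nu,\rho$ have positive variances. Glue optimal couplings of $(\mu,\nu)$ and $(\nu,\rho)$, and center the three random vectors. The triangle inequality for angles in $L^2$ gives
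$$\theta(\mu,\rho)\le\theta(\mu,\nu)+\theta(\nu,\rho)\le\pi.$$
Choose representatives $(a,b)$ of $(\mu,\nu)$ and $(b,c)$ of $(\nu,\rho)$, with $a$ and $c$ on opposite sides of $\mathbb Rb$. The angle between $a$ and $c$ is then at least $\theta(\mu,\rho)$. By Lemma A.5,
$$D(\mu,\rho)\le\Lambda((\bar\mu,a),(\bar\rho,c))\le D(\mu,\nu)+D(\nu,\rho).$$
If a variance vanishes, we can choose $a,b,c$ to represent all three pairs at once, and the inequality is immediate.

**Uniqueness and metricity.** When $a\cdot b\ge0$, formula (3) expresses $\Lambda((m,a),(m',b))$ as the $D$-distance between the uniform measures on $m\pm a$ and $m'\pm b$. These measures are distinct unless $(m,a)=(m',b)$. Every segment splits into at most two segments whose endpoints satisfy $a\cdot b\ge0$. So $D$ determines $\Lambda$, and $\Lambda$ is a metric if $D$ is.

Conversely, suppose $\Lambda$ is a metric and $D(\mu,\nu)=0$. Then $\bar\mu=\bar\nu$ and $a=b$, so $W_2(\mu,\nu)=0$. ∎

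### A.6 Proof of Corollary 4.2

Let $\eta$ be the Crofton measure of $\Lambda$ restricted to $\{0\}\times\mathbb R^2$. By uniqueness, it is rotation invariant. Parametrize the lines that miss the origin as $\{z:z\cdot u_\varphi=c\}$ with $c>0$. Then $\eta=\kappa(dc)\,d\varphi$ for a measure $\kappa$ on $(0,\infty)$ that is finite on bounded sets.

Put $F(t)=\kappa((0,t])$ for $t>0$, and $F(t)=0$ otherwise. For almost every $\varphi$, neither $a\cdot u_\varphi$ nor $b\cdot u_\varphi$ is an atom of $\kappa$. Theorem 2.2 therefore gives (4).

(i) By additivity, homogeneity of $D$ passes to $\Lambda$ on $\{0\}\times\mathbb R^2$. By uniqueness, it passes to $\eta$. Hence $F(t)=C\max(t,0)$. Pairing $\varphi$ with $\varphi+\pi$ in (4) gives
$$D(\mu,\nu)=2C|a-b|=2C\,W_2(\mu,\nu).$$

(ii) For unit vectors $a,b$ at angle $\theta\le\pi/2$, formula (4) reads
$$D(\mu,\nu)=\int_{(0,1)}2\min(\theta,\,2\arccos c)\,\kappa(dc).$$
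A metric separates $\delta_0$ from centered measures of standard deviation $1/2$, so $\kappa((0,1/2])>0$. For $c\le1/2$, the integrand equals $2\theta$. Thus $D$ is strictly increasing in $\theta$, and hence in $W_2=2\sin(\theta/2)$. ∎

### A.7 Proof of Corollaries 4.3 and 4.4

Let $(a,b)$ represent $(\mu,\nu)$. We may assume $\theta=\theta(\mu,\nu)>0$. Let $R_t$ denote rotation by $t$, and put
$$h(t)=\Lambda((\bar\mu,a),(\bar\mu,R_ta)).$$
By invariance, $h$ is even and subadditive. By Lemma A.5, $h(t)\ge h(\pi/2)\ge\omega$ for $t\in[\pi/2,3\pi/2]$.

Reflect across a line through the origin that contains $b$ and makes angle $\theta$ with $a$. This fixes $b$ and sends $a$ to $R_{\pm2\theta}a$. The triangle inequality through $(\bar\nu,b)$ gives $h(2\theta)\le2D(\mu,\nu)$.

Let $j=\lceil\pi/(4\theta)\rceil$. Then $2j\theta\in[\pi/2,3\pi/2]$, so
$$\omega\le h(2j\theta)\le2j\,D(\mu,\nu)\le\frac{3\pi}{2\theta}\,D(\mu,\nu).$$
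This proves (5).

Now let $\mu$ be uniform on $B$. Any $n$ balls of radius $(2n)^{-1/d}$ carry at most half of its mass. Hence
$$W_2^2(\mu,\nu')\ge\tfrac12(2n)^{-2/d}\qquad\text{whenever $\nu'$ has at most $n$ atoms.}\tag{13}$$
Given $\nu$ with at most $n$ atoms, let $\nu'$ be its image under $y\mapsto\bar\mu+t(y-\bar\nu)$. Here $t=a\cdot b/|b|^2\ge0$, with $t=0$ if $b=0$. Then
$$W_2(\mu,\nu')=|a-tb|=\sigma_\mu\sin\theta\le\theta.$$
Combining this with (5) and (13) gives (6), since $5\sqrt2<8$.

For the bound on estimators, we use a standard birthday argument. Compare $\nu=\mu$ with the random measure $\nu=\hat\mu_{n^2}$. In the first case the distance is 0. In the second it is at least $g=\frac\omega8(2n^2)^{-1/d}$.

With probability at least $1/2$, a sample of size $n$ from $\hat\mu_{n^2}$ uses distinct indices, and conditionally on this event it has law $\mu^{\otimes n}$. So the two laws of the data are within total variation $1/2$. The test that compares the estimate with $g/2$ therefore errs with probability at least $1/4$ in one of the two cases. In that case, the expected error is at least $g/8$. This completes the proof of Corollary 4.3.

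For Corollary 4.4, take orthonormal vectors $u_1,u_2\in\mathbb R^d$. Let $\mu$ and $\nu$ be uniform on $\pm u_1$ and $\pm u_2$ respectively, and put $\mu^\varepsilon=(1-\varepsilon)\mu+\varepsilon\nu$. All these measures are centered with unit variance, and
$$\theta(\mu,\mu^\varepsilon)\ge W_2(\mu,\mu^\varepsilon)=\sqrt{2\varepsilon}.$$
An IPM satisfies $D(\mu,\mu^\varepsilon)=\varepsilon D(\mu,\nu)$. If it separates measures, then $\omega>0$, and this contradicts (5) as $\varepsilon\to0$. ∎

### A.8 Proof of Theorem 4.6 and Corollary 4.7

(i) Strong convexity gives $f(x)+f(y)-2f(\frac{x+y}2)\ge\frac\alpha4|x-y|^2$. Integrating against any coupling,
$$D(\mu,\mu_{1/2})+D(\mu_{1/2},\nu)\ge\int f\,d(\mu+\nu-2\mu_{1/2})\ge\frac\alpha4W_2^2(\mu,\nu).\tag{14}$$
The claims follow from (7) and (13).

(ii) The class $\mathcal G$ contains a nonzero multiple of every polynomial, so $\gamma_{\mathcal G}$ is a metric. Its members are 1-Lipschitz and include the linear functions of norm one, so $\gamma_{\mathcal G}(\delta_x,\delta_y)=|x-y|$. It also contains the $\frac12$-strongly convex function $|x|^2/4$.

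We next show that $\gamma_{\mathcal G}\ge W_2^2/8$. An optimal coupling is concentrated on the subdifferential of a closed convex function $\phi$ whose domain lies in $B$. Let $\psi$ be the convex conjugate of $\phi+|\cdot|^2/2$. Then $\nabla\psi$ is 1-Lipschitz, takes values in $B$, and satisfies $\nabla\psi(x+y)=x$ whenever $y\in\partial\phi(x)$. Define
$$f(z)=\tfrac14\big(|z|^2-\psi(2z)\big).$$
We have $|\nabla f|\le1$ on $B$, and $-\frac12I\preceq\nabla^2f\preceq\frac12I$ almost everywhere. So $f\in\mathcal G$.

For $y\in\partial\phi(x)$, the gradient of $f$ at $\frac{x+y}2$ is $\frac{y-x}4$. Expanding around this midpoint,
$$f(y)-f(x)\ge\tfrac14|y-x|^2-\tfrac18|y-x|^2=\tfrac18|y-x|^2.$$
Integrating gives $\gamma_{\mathcal G}\ge W_2^2/8$.

Now take any $f\in\mathcal G$, and put $g(t)=\int f\,d\mu_t$ along an optimal coupling. The derivative $g'$ is Lipschitz with constant $W_2^2(\mu,\nu)/2$. Comparing $g'(t)$ with its average over $[0,1]$,
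$$|g'(t)|\le|g(1)-g(0)|+\tfrac14W_2^2(\mu,\nu)\le3\,\gamma_{\mathcal G}(\mu,\nu).$$
This proves the bound on $\gamma_{\mathcal G}(\mu_s,\mu_t)$, and hence (7) with $K=3$.

Finally, the class $\{f\in\mathcal G:f(0)=0\}$ has sup-norm metric entropy at most $C_d\,\varepsilon^{-d/2}$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Symmetrization and Dudley's entropy bound give, for every $\delta\in(0,1]$,
$$\mathbb E\,\gamma_{\mathcal G}(\hat\mu_n,\mu)\le C_d\Big(\delta+n^{-1/2}\int_\delta^1\varepsilon^{-d/4}\,d\varepsilon\Big).$$
For $d\ge5$, the choice $\delta=n^{-2/d}$ gives the stated rate. ∎

**Proof of Corollary 4.7.** Let $f$ be 1-Lipschitz on $B$ with RKHS norm at most $\lambda$. For every finite $\pi\ge0$,
$$\int f\,d(\mu-\nu)=\int f\,d(\mu-\pi_1)+\int\big(f(x)-f(y)\big)\,d\pi+\int f\,d(\pi_2-\nu).$$
Bounding the three terms shows that $\mathcal U(\mu,\nu)\ge|\int f\,d(\mu-\nu)|$.

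For large $s$, the function $-\exp(-|x|^2/s^2)$ belongs to the Gaussian RKHS and is strongly convex on $B$. A small positive multiple of it is an admissible $f$. So (14) holds for $\mathcal U$ with some $\alpha>0$.

The diagonal plan with both marginals equal to $\mu$ gives $\mathcal U\le\lambda\,\mathrm{MMD}_k$. Since $k(x,x)=1$, we have $\mathbb E\,\mathrm{MMD}_k^2(\mu,\hat\mu_n)\le1/n$. Some realization $\nu$ of $\hat\mu_n$ therefore satisfies $\mathcal U(\mu,\nu)\le\lambda/\sqrt n$. For this $\nu$ and every coupling, (13) and (14) give
$$\mathcal U(\mu,\mu_{1/2})+\mathcal U(\mu_{1/2},\nu)\ge\frac\alpha8(2n)^{-2/d}\ge\frac{\alpha}{16\lambda}\,n^{1/2-2/d}\,\mathcal U(\mu,\nu).$$
∎
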